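# FINITE-SAMPLE CONVERGENCE PROPERTIES OF THE BREIMAN–WURTELE LEARNING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Breiman and Wurtele [3] studied a class of rules for learning a separating hyperplane from independent observations. When an observation is misclassified, the current estimate is moved by a multiple λ of the least displacement that would put it right. Their principal rule is the projection, λ = 1; the extreme member of their class is the reflection, λ = 2. For categories separated with a margin, they proved that the estimates converge and that, with probability one, the limit classifies almost every individual correctly.

That theorem gives no rate, and the learner need never hold the limit. This paper bounds the errors of the estimates actually held, under the same assumptions and uniformly over distributions. Let the dimension $m$ and the angular margin $\gamma$ be fixed, and put $k=\min(m,\lfloor\gamma^{-2}\rfloor)-1$. No errors occur if $k=0$. Otherwise we prove the following.

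(i) Under every rule of the class, the number of the first $n$ observations misclassified by more than $\alpha\in(0,1]$ is $O((\log n\,\log(n/\alpha))^k)$ with high probability. The argument of [3] gives $O(1/\alpha)$.

(ii) Under reflection no tolerance is needed. With high probability the total number of errors is $O((\log n)^{2k-1})$.

(iii) If $m\ge2$ and $16m\gamma^2\le1$, this exponent is exact. The largest expected number of errors of the reflection rule, over distributions and initial estimates that may depend on $n$, is $(\log n)^{2m-3+o(1)}$.

For constant λ we also bound the probability of error of the $n$th estimate itself. It follows that reflection is the only rule with constant λ for which this probability, with no tolerance, tends to zero in every problem with a margin.

**2. Notation and assumptions.** An individual has a non-zero attribute vector $X\in\mathbb R^m$. Put $Z=X/|X|$ for the first category and $Z=-X/|X|$ for the second, and let $Q$ be the distribution of $Z$. As in [3], a vector $B$ classifies the individual correctly if $B\cdot Z\ge0$. The rules are homogeneous, so the initial estimate $B_1$ may be taken to be a unit vector.

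ASSUMPTION. (a) *There are a unit vector $E$ and a number $\gamma>0$ such that $Q(z: z\cdot E\ge\gamma)=1$ and $B_1\cdot E\ge\gamma$.*

(b) *Each observation $Z_t$ has distribution $Q$ and is independent of the history $\mathcal F_t$ preceding it.*

The bounded, strictly separated sets of [3] satisfy (a). So does the initial estimate used there, which is a non-negative combination of oriented observations. Conversely, every $Q$ arises from two categories, on attaching an independent random sign to $Z$.

We write $x^-=\max(-x,0)$ and use $\mathbb E$ for expectation. The letter $C$ denotes positive constants depending only on $m$, $\gamma$ and the number $\theta$ below.

**3. The algorithm.** The estimates are

$$B_{t+1}=B_t+a_tZ_t,\qquad r_t=(B_t\cdot Z_t)^-,$$

where $a_t$ is $\mathcal F_{t+1}$-measurable. The class of [3] is given by $\theta r_t\le a_t\le2r_t$, with $\theta\in(0,1]$ fixed. The rule with constant λ is $a_t=\lambda r_t$. We treat two cases together.

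(a) *General rules.* Here $0<\alpha\le1$ and $0\le a_t\le2r_t$, and $a_t\ge\theta r_t$ whenever $r_t>\alpha$. Every rule of [3] is of this kind for every such α.

(b) *Reflection.* Here $\alpha=0$, $\theta=1$ and $a_t=2r_t$.

A time $t$ is a *correction* if $a_t>0$, and an *α-error* if $r_t>\alpha$. Every α-error is a correction. Let $M_n(\alpha)$ be the number of α-errors among the times $1,\dots,n$. Thus $M_n(0)$ counts all misclassifications.

**4. Convergence properties of the algorithm.** For finitely many inequalities these rules are the relaxation method of Agmon [1] and Motzkin and Schoenberg [8]. Reflection then terminates if the solution set has an interior; see [8] and, for arbitrary orders, [2, Theorem 2.1]. Random projections converge geometrically, at a rate depending on the conditioning of the finite system [7]. Dasgupta, Kalai and Monteleoni [4] obtained a logarithmic bound on the errors of the reflection rule when $X$ is uniform on the sphere; see also [12].

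For arbitrary $Q$ and constant $\lambda<2$, Theorem 1 of Schliserman and Koren [11] gives $\mathbb Er_n^2=O(n^{-1}\log^3n)$, with no dependence on dimension or margin. The resulting bound on $P(r_n>\alpha)$ is trivial for $\alpha\le n^{-1/2}$. The bounds below use both dimension and margin, and depend on α only through its logarithm.

We use Hoeffding's inequality [5] in the following form. If each of $N$ events has conditional probability at least $p>1/2$ given its predecessors, then the probability that fewer than $N/2$ occur is at most $\exp(-2N(p-1/2)^2)$.

Fix $n\ge2$. An *interval* is a set of times $I=[s,u)$ with $1\le s\le u\le n+1$. Put

$$L(I)=L(s,u)=\sum_{s\le t<u}a_t,\qquad V(s,u)=\max_{s\le t<u}(B_s\cdot Z_t)^-,$$

both being zero if $s=u$. Let $D=\{v:|v|\le1,\ v\cdot E\ge\gamma\}$, and discard the null event that some $Z_t\notin D$. The first lemma collects elementary computations of the kind used in [3] and [8].

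LEMMA 1. *Every $B_t$ lies in $D$, and*

$$\gamma L(s,u)\le|B_u-B_s|\le L(s,u)\le1/\gamma,\qquad L(s,u)\ge\theta\,(V(s,u)-\alpha).$$

*In case* (b), $V(s,u)\le L(s,u)\le2V(s,u)/\gamma^2$, *and for every vector $b$,*

$$|B_s-b|^2-|B_u-b|^2=2\sum_{s\le t<u}a_t\,(b\cdot Z_t).\tag{1}$$

PROOF. We have $|B_{t+1}|^2=|B_t|^2-a_t(2r_t-a_t)\le|B_t|^2$ and $(B_u-B_s)\cdot E\ge\gamma L(s,u)$. These give $B_t\in D$ and the first chain of inequalities. If $t$ attains the maximum $V=V(s,u)$, then $r_t\ge V-L(s,t)$. Hence $L(s,u)\ge L(s,t)+\theta(r_t-\alpha)\ge\theta(V-\alpha)$.

In case (b), $|B_t|$ is constant, which gives (1). Taking $b=B_s$ in (1) yields $\gamma^2L(s,u)^2\le2L(s,u)V$. ∎

Let $H(I)\subseteq D$ be the convex hull of the vectors $Z_t$ at the corrections in $I$. Given $\epsilon>0$, define the *rank* of $I$ as the greatest length of a list of vectors in $H(I)$ whose pairwise inner products are at most $3\epsilon$. An interval has rank zero exactly when it contains no correction.

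LEMMA 2. *There is an $\epsilon\in(0,1/4]$, depending only on $m$ and $\gamma$, such that no list of $k+2$ vectors in $D$ has pairwise inner products at most $3\epsilon$. For this $\epsilon$, every interval with $L(I)\le3\epsilon$ has rank at most $k$.*

PROOF. Let $v_1,\dots,v_j\in D$ have pairwise non-positive inner products. Then $j^2\gamma^2\le|\sum v_i|^2\le j$, so $j\le\gamma^{-2}$.

These vectors are also linearly independent. A linear relation would express one vector $x$ as a positive combination of each of two disjoint sublists. Then $|x|^2\le0$, and taking products with $E$ shows that both sublists are empty. Thus $j\le k+1$, and the first assertion follows from the compactness of $D$.

If $I=[s,u)$ and $L(I)\le3\epsilon$, every correction $t\in I$ has $B_s\cdot Z_t\le B_t\cdot Z_t+3\epsilon<3\epsilon$. So $B_s$ may be appended to any list occurring in the definition of the rank. ∎

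Fix this ε. If $k=0$, the lemma gives $B_t\cdot Z_t>0$ for all $t$. From now on $k\ge1$.

Put $\sigma=\gamma^2/16$, and partition the unit sphere into $q\le C$ Borel *cells* of diameter at most $\epsilon\sigma$. Let $\ell=\log(n/\alpha)$ in case (a) and $\ell=\log n$ in case (b). For a positive integer $w$, define the quantile

$$\rho_w(B)=\max\{x\ge0:\ Q(z:(B\cdot z)^-\ge x)\ge1/w\}.$$

The next lemma limits the time during which violations comparable to the remaining length of the path can have probability at least $1/w$. Its proof in case (b) builds on the observation, used in [8] and [2], that a reflection preserves distances to the points of its mirror.

LEMMA 3. *There is an integer $K$, with $6\log n\le K\le C\ell$, such that with probability at least $1-n^{-4}$ no positive integers $s,w,u$ satisfy $s+Kw\le u\le n+1$ and*

$$\rho_w(B_t)\ge\epsilon L(t,u)>2\alpha\qquad\text{for all } s\le t\le s+Kw.\tag{2}$$

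PROOF. Put $\eta=\epsilon^2\sigma/3$. Choose an integer $h\le C$ such that

$$(1-\theta\epsilon/2)^{h/2}\le\eta,\qquad e^{-h/50}+e^{-h}\le1/8.$$

We shall take $K$ to be a multiple of $h$. Fix $s,w$ with $s+Kw\le n+1$. Divide $[s,s+Kw)$ into *blocks* of $w$ times, and group the blocks into *stages* of $h$ blocks.

We first define good stages, without reference to $u$. Call a block $[t,t+w)$ *successful* if $V(t,t+w)\ge\rho_w(B_t)$. Given $\mathcal F_t$, this has probability at least $1-1/e>0.6$. For a stage beginning at $t_0$, write $\rho=\rho_w(B_{t_0})$ and consider the conditions

(G1) at least half of its blocks are successful;

(G2) $V(t_0,t_0+hw)\ge\rho$.

Given $\mathcal F_{t_0}$, both hold with probability at least $7/8$.

In case (b) a third condition is imposed when $\rho>0$. Let $\mathcal N$ be a fixed finite σ-net of the ball of radius $1/\epsilon$ about the origin, and put $\delta=\epsilon\sigma/(16q|\mathcal N|)$. For a point $g\in B_{t_0}+\rho\mathcal N$ and a cell $A$, put

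$$F=\{z\in A: g\cdot z\le2\sigma\rho\},\qquad S=\{z\in A:2\sigma\rho<g\cdot z\le2\rho/\epsilon\}.$$

Call a time $t$ of the stage *exposed* for $(g,A)$ if

$$L(t_0,t)\le\rho/\epsilon\quad\text{and}\quad(g-B_t)\cdot z\ge3\sigma\rho\ \text{ for all }z\in A.$$

This event belongs to $\mathcal F_t$. The third condition is

(G3) for each $(g,A)$ with $Q(S)\le\delta(Q(F)+1/n)$, no exposed time has $Z_t\in S$.

At an exposed time with $Z_t\in F$ we have $a_t\ge2\sigma\rho$. There are therefore at most $1+1/(2\epsilon\sigma)\le1/(\epsilon\sigma)$ such times. If $T$ is the expected number of exposed times given $\mathcal F_{t_0}$, it follows that $TQ(F)\le1/(\epsilon\sigma)$. Also $T\le n$. So a given pair violates (G3) with conditional probability at most $\delta T(Q(F)+1/n)\le2\delta/(\epsilon\sigma)$, and (G3) fails with conditional probability at most $1/8$.

Call a stage *good* if it meets all the conditions imposed on it. This has conditional probability at least $3/4$. Hence, outside an event of probability at most $n^2e^{-K/(8h)}$, there are at least $K/(2h)$ good stages for every $s,w$. It now suffices to show that (2) allows at most $C\ell$ good stages, with $C$ independent of $K$.

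Suppose that (2) holds. By Lemma 1, a successful block has $L(t,t+w)\ge\theta\epsilon L(t,u)/2$. Thus a good stage has

$$L(t_0+hw,u)\le\eta L(t_0,u).\tag{3}$$

In case (a), $L(t,u)$ stays between $2\alpha$ and $1/\gamma$, and the assertion follows.

In case (b), put $b=B_u$ and

$$\Phi(x)=\sum_A\log\big(Q(z\in A: b\cdot z\le x)+1/n\big).$$

This function is non-decreasing, and its total increase is at most $q\log(n+1)$. Consider a good stage, and write $L=L(t_0,u)$. By (2), (G2) and Lemma 1,

$$0<\rho\le L\le\rho/\epsilon.$$

By (1), $\gamma^2L^2\le2\sum_{t_0\le t<u}a_t(b\cdot Z_t)$. So some correction $i\in[t_0,u)$ satisfies

$$8\sigma L\le b\cdot Z_i<(b-B_i)\cdot Z_i\le L(i,u)\le L.$$

Since $\eta<8\sigma$, (3) shows that $i$ belongs to the stage.

Let $A$ be the cell of $Z_i$, and choose $g\in B_{t_0}+\rho\mathcal N$ with $|g-b|\le\sigma\rho$. For $z\in A$,

$$(g-B_i)\cdot z\ge8\sigma\rho-\epsilon\sigma|b-B_i|-\sigma\rho\ge6\sigma\rho,$$

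so $i$ is exposed. Moreover $7\sigma\rho\le g\cdot Z_i\le2\rho/\epsilon$, so $Z_i\in S$. By (G3), $Q(S)>\delta(Q(F)+1/n)$. Since

$$\{z\in A:b\cdot z\le\epsilon\sigma L\}\subseteq F,\qquad F\cup S\subseteq\{z\in A:b\cdot z\le3L/\epsilon\},$$

we conclude that

$$\Phi(3L/\epsilon)-\Phi(\epsilon\sigma L)\ge\log(1+\delta).$$

By (3) and the choice of η, the ranges $(\epsilon\sigma L,3L/\epsilon]$ belonging to different good stages are disjoint. There are thus at most $q\log(n+1)/\log(1+\delta)\le C\ell$ good stages. ∎

Call a time $t$ *$w$-rare* if $r_t>0$ and the cell $A$ of $Z_t$ satisfies $Q(z\in A:B_t\cdot z<0)<1/w$. Parts (ii) and (iii) of the next lemma are forms of the classical logarithmic bound for the number of records [10].

LEMMA 4. *Each of the following holds with probability at least $1-n^{-4}$.*

(i) *For every $w\le n$, every interval of at most $Kw$ times contains at most $3qK$ times that are $w$-rare.*

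(ii) *In case* (b), *for every $s$ the function $V(s,\cdot)$ takes at most $C\log n$ positive values.*

(iii) *In case* (b), *every interval of rank one contains at most $C\log n$ corrections.*

PROOF. A time is $w$-rare with conditional probability at most $q/w$. The number $N$ of such times among $Kw$ consecutive ones therefore satisfies $\mathbb Ee^N\le e^{2qK}$. Hence $P(N>3qK)\le e^{-K}\le n^{-6}$. Summing over $w$ and the initial time proves (i).

For the other parts, let $U_s\supseteq U_{s+1}\supseteq\cdots$ be subsets of the sphere and let $\varphi_t$ be real functions on it, with $U_t$ and $\varphi_t$ determined by $\mathcal F_t$. Suppose that

$$Z_t\in U_t\quad\text{implies}\quad U_{t+1}\subseteq\{z\in U_t:\varphi_t(z)>\varphi_t(Z_t)\}.\tag{4}$$

Put $p_t=Q(U_t)$, and let $N_t$ count the $i\in[s,t)$ with $Z_i\in U_i$. The symmetry of two independent draws gives $\mathbb E(p_{t+1}1_{\{Z_t\in U_t\}}\mid\mathcal F_t)\le p_t^2/2$. Consequently

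$$\mathbb E(2^{N_{t+1}}p_{t+1}\mid\mathcal F_t)\le2^{N_t}\big(p_t^2+(1-p_t)p_t\big)=2^{N_t}p_t.$$

Thus $\mathbb E2^{N_{n+1}}=1+\sum_{t=s}^n\mathbb E(2^{N_t}p_t)\le n+1$. It follows that $N_{n+1}\le C\log n$ except with probability at most $n^{-5}/q$.

For (ii), take $\varphi_t(z)=(B_s\cdot z)^-$ and $U_t=\{z:\varphi_t(z)>V(s,t)\}$, and sum over $s$.

For (iii), fix $s$ and a cell $A$, and take $\varphi_t(z)=-B_t\cdot z$. Let $U_t=\{z\in A:B_t\cdot z<0\}$ as long as every correction $i\in[s,t)$ has $Z_i\cdot z\ge0$ for all $z\in A$; afterwards let $U_t$ be empty. These sets decrease. Two points of $A$ have inner product at least $1/2$, so a correction with $Z_t\in A$ raises $B_t\cdot z$ by at least $r_t$ for every $z\in A$. This gives (4). Sum the exceptional probabilities over $s$ and $A$.

Now let $[s,u)$ have rank one, and let $A$ contain the vector of one of its corrections. Then every correction $i\in[s,u)$ has $Z_i\cdot z>3\epsilon-\epsilon\sigma>0$ on $A$. So $N_u$ counts all corrections of the interval whose vectors lie in $A$. Adding over the cells proves (iii). ∎

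Call a subinterval $J$ of $I$ *full* in $I$ if $\epsilon L(J)>2\alpha$ and, for every $v\in H(I)$, some correction $i\in J$ has $v\cdot Z_i>3\epsilon$.

LEMMA 5. *When the conclusions of Lemmas 3 and 4 hold, no interval contains more than $C\ell\log n$ disjoint full subintervals.*

PROOF. Let $I$ begin at $s$, and take a disjoint family of full subintervals. Consider the windows $[s+Kw,s+2Kw)$ for $w=1,2,4,\dots$. At most $C\log n$ of them meet $I$, and at most $K+C\log n$ members of the family fail to lie in a single window. It is enough to show that each window contains at most $C\ell$ members.

Fix $w$ and put $s_0=s+Kw$. We claim that a member $J$ in this window, with right endpoint $u$, either contains a $w$-rare time or satisfies

$$L(J)>\epsilon L(s_0,u).\tag{5}$$

Suppose that neither is true. For $s\le t\le s_0$, the vector $v=(B_u-B_t)/L(t,u)$ lies in $H(I)$. Choose a correction $i\in J$ with $v\cdot Z_i>3\epsilon$, and let $A$ be the cell of $Z_i$. The set $\{z\in A:B_i\cdot z<0\}$ has probability at least $1/w$. Each of its points satisfies $v\cdot z\ge2\epsilon$, and so

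$$B_t\cdot z=B_i\cdot z+(B_u-B_i)\cdot z-L(t,u)\,v\cdot z\le L(J)-2\epsilon L(t,u)\le-\epsilon L(t,u).$$

Hence $\rho_w(B_t)\ge\epsilon L(t,u)\ge\epsilon L(J)>2\alpha$ for all these $t$, contrary to Lemma 3. This proves the claim.

By Lemma 4(i), at most $3qK$ members in the window contain a $w$-rare time. Let $u_1<u_2<\cdots$ be the right endpoints of those satisfying (5). Then

$$2\alpha<L(s_0,u_j)<(1-\epsilon)L(s_0,u_{j+1}).$$

In case (a) there are at most $C\ell$ of them, because $L\le1/\gamma$. In case (b), Lemma 1 shows that at most $C$ of them share any one value of $V(s_0,u_j)$, and that this value is positive. Lemma 4(ii) completes the proof. ∎

THEOREM 1. *Let the Assumption hold, and let $k=\min(m,\lfloor\gamma^{-2}\rfloor)-1\ge1$ and $n\ge2$. Each of the following holds with probability at least $1-n^{-2}$.*

(a) *For a general rule with $0<\alpha\le1$,*
$$M_n(\alpha)\le C\big(\log n\,\log(n/\alpha)\big)^k.$$

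(b) *For reflection,*
$$M_n(0)\le C(\log n)^{2k-1}.$$

*The constant $C$ depends only on $m$, $\gamma$ and $\theta$.*

PROOF. The conclusions of Lemmas 3 and 4 hold together with probability at least $1-4n^{-4}\ge1-n^{-2}$. On this event, let $\Lambda_j$ be the greatest number of α-errors in an interval of rank at most $j$. Then $\Lambda_0=0$.

Let $I$ have rank at most $j\ge1$, and let $J$ be a subinterval that is not full. If $\epsilon L(J)\le2\alpha$, then $J$ contains at most $2/(\epsilon\theta)$ α-errors in case (a), and none in case (b). Otherwise some $v\in H(I)$ has inner product at most $3\epsilon$ with every vector of $H(J)$. Appending $v$ to a list in $H(J)$ shows that $J$ has rank at most $j-1$. In either event $J$ contains at most $\Lambda_{j-1}+C$ α-errors.

Working from the left, cut $I$ into shortest full subintervals and a remainder that is not full. Each full piece ceases to be full when its last time is removed. By Lemma 5,

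$$\Lambda_j\le C\,\ell\log n\,(\Lambda_{j-1}+1).$$

In case (a) this gives $\Lambda_k\le C(\ell\log n)^k$. In case (b), Lemma 4(iii) gives $\Lambda_1\le C\log n$, and hence $\Lambda_k\le C(\log n)^{2k-1}$.

Finally, cut $[1,n+1)$ into shortest intervals with $L>3\epsilon$ and a remainder with $L\le3\epsilon$. There are at most $1+1/(3\epsilon\gamma)$ pieces. By Lemma 2, each has rank at most $k$ after its last time is removed. Thus $M_n(\alpha)\le C(\Lambda_k+1)$. ∎

Since $M_n(\alpha)\le n$, the same bounds hold for the expectations. By the Borel–Cantelli lemma, reflection has $M_n(0)=O((\log n)^{2k-1})$ with probability one.

The theorem of [3] is a consequence of part (a). Indeed $B_t\to\tilde B\in D$ by Lemma 1, and for a rule of [3] Fatou's lemma gives

$$\mathbb E\,Q(z:\tilde B\cdot z<-\alpha)\le\liminf_{n\to\infty}\mathbb EM_n(\alpha)/n=0$$

for every $\alpha\in(0,1]$. For constant λ we can say as much about the $n$th estimate, with a rate.

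COROLLARY. *Under the hypotheses of Theorem 1, let $a_t=\lambda r_t$ with constant $\lambda\in(0,2]$, and take $\theta=\min(\lambda,1)$. Then for $0<\alpha\le1$,*

$$\mathbb E\,Q(z:B_n\cdot z<-\alpha)\le C\,n^{-1}\big(\log n\,\log(n/\alpha)\big)^{2k}.$$

*If $\lambda=2$, then also*

$$\mathbb E\,Q(z:B_n\cdot z<0)\le C\,n^{-1}(\log n)^{4k-2}.$$

PROOF. The left sides equal $P(r_n>\alpha)$, with $\alpha=0$ in the second. Put $\alpha'=\alpha/(2n)$. On the same observations, run from $B'_1=B_1$ the rule which takes $a'_t=\lambda r'_t$ if $r'_t>\alpha'$ and $a'_t=0$ otherwise.

The map $B\mapsto B+\lambda(B\cdot z)^-z$ does not increase distances, since it acts on the coordinate along $z$ with slopes $1$ and $1-\lambda$. Hence $|B_n-B'_n|\le2(n-1)\alpha'$, and $r_n>\alpha$ implies $r'_n>\alpha'$.

The sequence $B'_t$ is a time-homogeneous Markov chain which moves exactly at its $\alpha'$-errors. Given the successive states it visits, its waiting times $G_1,G_2,\dots$ are independent and geometric, or infinite at an absorbing state. Put $T_j=G_1+\cdots+G_j$. A geometric variable $G$ on the positive integers satisfies $xP(G=x)\le1$ for every $x$. Conditioning on the states and on all waiting times but the $i$th, we obtain

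$$nP(T_j=n)=\sum_{i\le j}\mathbb E\big(G_i1_{\{T_j=n\}}\big)\le j.$$

Let Λ be the bound of Theorem 1 for the primed rule with tolerance $\alpha'$. Then

$$P(r'_n>\alpha')\le n^{-2}+\sum_{j\le\Lambda}j/n\le n^{-2}+\Lambda^2/n.$$

Both assertions follow, since $\log(n/\alpha')\le3\log(n/\alpha)$ when $\alpha>0$. ∎

For the projection rule, for instance, the first bound tends to zero even when $\alpha=\exp(-n^c)$ with $0<c<1/(2k)$.

**5. Lower bounds.** We first show that the tolerance cannot be removed for any constant $\lambda<2$. The example is the familiar zigzag of the relaxation method in a narrow wedge.

LEMMA 6. *For each constant $\lambda\in(0,2)$ there are a two-point distribution $Q$ in $\mathbb R^3$ and a vector $B_1$, satisfying the Assumption for some $\gamma>0$, such that $Q(z:B_n\cdot z<0)\ge1/2$ for all $n$.*

PROOF. Since $\lambda-1<\lambda^2/4$, we may choose $c\in(0,1)$ so that $\kappa=\lambda c/2$ satisfies $\lambda-1\le\kappa^2$. Let $Q$ be uniform on unit vectors $z_1,z_2$ with $z_1\cdot z_2=-c$. Let $B_1$ have the direction of $z_0-z_1-z_2$, where $z_0\ne0$ is orthogonal to both. The vectors $z_1,z_2,B_1$ are linearly independent, so the Assumption holds.

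The vector $B=B_1$ has the following property: at least one product $B\cdot z_i$ is negative, and for each such $i$ the other product is at most $\kappa|B\cdot z_i|$. Suppose that a vector with this property is corrected at $z_1$, say, where $B\cdot z_1=-r$. The new product with $z_1$ is $(\lambda-1)r\le\kappa^2r$. The new product with $z_2$ is at most $\kappa r-\lambda cr=-\kappa r$. So the property persists. ∎

To show that the exponent in Theorem 1(b) is exact, we construct a system of $O(N)$ inequalities in $\mathbb R^k$ on which reflection in the first violated inequality takes at least $N^{2k-1}$ steps. The nesting is in the spirit of Klee and Minty [6].

Let $e_1,\dots,e_k$ be the coordinate vectors, and put

$$f_1=0,\qquad f_2=\sqrt3\,e_1,\qquad f_i=\tfrac1{16}e_{i-1}+\sqrt{3-\tfrac1{256}}\;e_1\quad(3\le i\le k).$$

Let $\nu_i=e_i-f_i$, so that $|\nu_1|=1$ and $|\nu_i|=2$ for $i\ge2$. Take an integer $N\ge\max(24,k)$, and put $\mu=3/4$, $h_i=1+5N(k-i)$ and $R=h_0$. The inequalities are

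$$(i,j):\qquad\nu_i\cdot y\le\mu^j\qquad(1\le i\le k,\ 1\le j\le R),$$

ordered lexicographically; $i$ is called the *level*. The *ordered process* repeatedly reflects $y$ in the boundary of the first inequality it violates. A point is *$i$-settled* if it satisfies all inequalities of level at most $i$. Let $Y$ be the set of points with non-negative coordinates and $|y|\le1$.

LEMMA 7. *The ordered process preserves $Y$. From a point of $Y$ with $y_i\ge\mu^{h_i}$, it needs at least $N^{2i-1}$ steps to become $i$-settled.*

PROOF. The origin satisfies all the inequalities, so $|y|$ never increases. A step at $(1,j)$ has $\mu^j<y_1\le\mu^{j-1}$, and replaces $y_1$ by $2\mu^j-y_1\ge y_1/2$. A step at $(i,j)$ with $i\ge2$ replaces $y$ by

$$y-\tfrac12x\,\nu_i,\qquad\text{where } x=y_i-f_i\cdot y-\mu^j\in(0,y_i].$$

It lowers $y_i$ by $x/2$, lowers no other coordinate, leaves later coordinates unchanged, and makes $y_{i-1}\ge x/32$. Hence $Y$ is preserved.

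We use induction on $i$. For $i=1$, the coordinate $y_1$ must fall to $\mu^R\le2^{-N}\mu^{h_1}$, which takes at least $N$ steps.

Let $i\ge2$. We may suppose that the process becomes $i$-settled after finitely many steps. Until then, $y_i$ changes only at steps of level $i$, and these are taken from $(i-1)$-settled points. The coordinates of each $f_l$ sum to at most 2. At an $(i-1)$-settled point we therefore find successively that $y_l\le3^l\mu^R$ for $l<i$. Since $\mu^5<1/3$ and $N\ge k$, such a point satisfies

$$0\le f_i\cdot y\le3^k\mu^R\le\mu^{h_1}.$$

Take integers $l,p$ with $h_i<l\le h_i+N$ and $2\le p\le N+1$, and put $\Delta=2^{-p}\mu^l$. Since $\mu^3<1/2$ and $N\ge24$,

$$\Delta/128\ge\mu^{h_i+4N+24}\ge\mu^{h_{i-1}}\ge\mu^{h_1}.$$

In particular $f_i\cdot y\le\Delta/4$ at $(i-1)$-settled points.

Initially $y_i\ge\mu^{l-1}>\mu^l+\Delta$, and finally $y_i\le\mu^l+\Delta/4$. A step of level $i$ taken with $y_i>\mu^l+\Delta/2$ uses some $j\le l$, because $(i,l)$ is violated. It therefore at most halves $y_i-\mu^l$. Consequently some step of level $i$ is taken with

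$$\mu^l+\Delta/2<y_i\le\mu^l+\Delta.\tag{6}$$

At this step $y_i<\mu^{l-1}$, so $j=l$ and $x\ge\Delta/4$. After it, $y_{i-1}\ge\Delta/128\ge\mu^{h_{i-1}}$. By induction it is followed by at least $N^{2i-3}$ consecutive steps of lower level. The $N^2$ ranges (6) are disjoint, and the lemma follows. ∎

THEOREM 2. *Let $m\ge2$ and $16m\gamma^2\le1$. There is a $c>0$, depending only on $m$, with the following property. For every sufficiently large $n$ there are a finitely supported $Q$ and a vector $B_1$, satisfying the Assumption, for which reflection has*

$$P\Big(M_n(0)\ge c\,(\log n/\log\log n)^{2m-3}\Big)\ge1/2.$$

PROOF. Here $k=m-1$. Choose $y^0\in Y$ with $y^0_k\ge\mu$ so that no finite product of the reflections, including the empty product, takes $y^0$ onto the boundary of one of the inequalities. This excludes only countably many hyperplanes. By Lemma 7, the ordered process from $y^0$ makes at least $T=N^{2k-1}$ steps.

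For $\kappa>0$, let $B_1$ and $z_{ij}$ be the unit vectors of $\mathbb R^m$ in the directions $(\kappa y^0,1)$ and $(-\nu_i,\kappa\mu^j)$. A vector $(\kappa y,\beta)$ misclassifies $z_{ij}$ exactly when $x=\nu_i\cdot y-\beta\mu^j>0$. Reflection then replaces $(y,\beta)$ by

$$(y,\beta)+\frac{2x}{|\nu_i|^2+\kappa^2\mu^{2j}}\,(-\nu_i,\kappa^2\mu^j).$$

At $\kappa=0$, $\beta=1$, this is the reflection of the ordered process. By continuity and the choice of $y^0$, for small κ, reflection at the first misclassified $z_{ij}$ also continues for at least $T$ steps from $B_1$.

To verify the margin, let $W=(-1,-4,\dots,-4,1)$, with $k-1$ entries equal to $-4$. Then $|W|<4\sqrt m$. As $\kappa\to0$, the products $W\cdot B_1$ and $W\cdot z_{1j}$ tend to 1. For $i\ge2$, the limit of $W\cdot z_{ij}$ is at least $(4-\frac14-\sqrt3)/2>1$. So the Assumption holds with $E=W/|W|$ when κ is small.

Put $\tau=1/(4T)$. Give the $kR$ vectors $z_{ij}$, in their order, probabilities proportional to $1,\tau,\tau^2,\dots$. Given that an error occurs, it occurs at the first misclassified vector with probability at least $1-\tau$. Thus, with probability at least $3/4$, the first $T$ errors follow the ordered sequence.

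Each vector has probability at least $\tau^{kR}$. The time until either the $T$th error or the first departure from the ordered sequence therefore has mean at most $T\tau^{-kR}$. With probability at least $3/4$, this time is at most

$$(4T)^{kR+1}\le\exp(C_mN\log N),$$

where $C_m$ depends only on $m$. Take $N$ to be the integer part of a sufficiently small multiple of $\log n/\log\log n$. The last quantity is then at most $n$, and $P(M_n(0)\ge T)\ge1/2$. ∎

**6. Conclusions.** When $m\ge2$ and $16m\gamma^2\le1$, Theorems 1 and 2 determine the worst expected number of errors of the reflection rule to within a factor of order $(\log\log n)^{2m-3}$. For larger $m$, the example may be placed in a subspace of dimension $\lfloor1/(16\gamma^2)\rfloor$, provided this is at least 2. The best exponent is then of order $\gamma^{-2}$, but its exact value is not found here. Nor do we claim that the logarithmic exponents in Theorem 1(a) and the Corollary are the least possible.

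Although the exponent is bounded in terms of γ alone, the constant in Theorem 1(b) must depend on $m$. Take the example of Lemma 6 with $\lambda=1$. Replace $B_1$ by $(B_1,0)$ and $Z$ by $(Z,\xi)/\sqrt2$, where ξ is independent of $Z$ and uniform on $n^2$ orthonormal vectors. The margin does not depend on $n$. Until a value of ξ is repeated, reflection acts on the first three coordinates as projection. With probability at least $1/2$ there is no repetition in $n$ observations, so $\mathbb EM_n(0)\ge n/4$. In this respect reflection differs from the fixed-increment perceptron, which lies outside the class of [3] and whose number of errors is bounded in terms of the margin alone [9].
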